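# A Cubic Law for the Effective Dimensionality of Continuous-Time Sigmoidal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective dimensionality of a continuous-time sigmoidal network (CTSN) is the number of its elements that are not driven into the same saturated state from every initial condition. Previous calculations have used a proxy for this number, in which the unsaturated elements may take every combination of outputs. This paper determines the order of the number itself. We consider fully connected logistic networks of $N$ elements, with independent weights uniform on a fixed range $[-w,w]$, independent biases uniform on $[-\Theta,\Theta]$, and time constants in a fixed range. We prove that if $\lambda=\min(Nw/\Theta,\sqrt N)$ tends to infinity, then with probability tending to 1 the effective dimensionality has order $\min(N,\lambda^3)$, and the logarithm of the number of ON/OFF patterns on the global attractor has order $\lambda^2$. Saturation therefore sets in at $\Theta/w\asymp N^{2/3}$, whereas the proxy detects none even at $\Theta/w=N/5$.

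## 1. Introduction

Neurons, genes and signaling molecules respond to their inputs over a limited range and saturate outside it. An element that stays saturated acts on the others as a constant, so a large network may behave like a much smaller one. A standard model in which to ask how much smaller is the continuous-time sigmoidal network

$$\tau_i\dot y_i=-y_i+\sum_{j=1}^N w_{ij}\,\sigma(y_j+\theta_j),\qquad \sigma(z)=\frac1{1+e^{-z}}.\tag{1.1}$$

Beer and Daniels [1], building on [2], defined the *effective dimensionality* of (1.1) by discarding the elements that end up saturated whatever the initial state. They asked how it is distributed when the parameters are sampled uniformly. Their calculation classifies an element as ACTIVE by comparing its bias with the extreme inputs that arbitrary combinations of the other ACTIVE outputs could supply. This criterion leads to exact formulas, but it leaves open whether the dynamics ever produces those combinations.

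Related questions have been studied in other models. Frozen elements of Boolean networks are usually found by a similar propagation rule [3], which can miss some of them [4]. Simulations of threshold networks show that widely spread thresholds freeze more elements [5]. Mean-field theory gives the dimension of activity along typical trajectories of Gaussian networks [6]. For those networks the expected number of equilibria was studied in [7, 8], and its growth rate was established rigorously in [9]. Typical numbers of equilibria have been computed for Gaussian force fields by the replica method [10]. These results do not say which elements of (1.1) are saturated for all initial states.

In this paper, we answer that question up to constant factors, for symmetric sampling ranges with self-weights sampled like the other weights. If $\lambda=\min(Nw/\Theta,\sqrt N)$ is large, then the effective dimensionality has order $\min(N,\lambda^3)$. The upper bound confines the whole global attractor. The lower bound shows that a typical network has exponentially many widely separated equilibria, among which this many elements switch between deep ON and deep OFF states. We then compare the result with the criterion of [1].

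## 2. Preliminaries

All $N^2$ weights are uniform on $[-w,w]$, the biases are uniform on $[-\Theta,\Theta]$, and all are independent. We fix $w>0$, a range $[\tau_{\min},\tau_{\max}]\subset(0,\infty)$ and a saturation level $\varepsilon_0\in(0,\frac12)$. The bias range $\Theta>0$ may depend on $N$. Put

$$g_{ij}=w_{ij}/w,\qquad b_i=\theta_i/w,\qquad B=\Theta/w,\qquad \lambda=\min(N/B,\sqrt N).$$

In terms of the net inputs $u_i=(y_i+\theta_i)/w$ and outputs $x_i=\sigma(wu_i)$, Equation (1.1) becomes

$$\tau_i\dot u_i=-u_i+h_i(x),\qquad h(x)=b+Gx,\qquad G=(g_{ij}).\tag{2.1}$$

Element $i$ is *saturated ON* if $\liminf_{t\to\infty}x_i(t)\ge1-\varepsilon_0$ for every initial state. It is *saturated OFF* if $\limsup_{t\to\infty}x_i(t)\le\varepsilon_0$ for every initial state. The effective dimensionality $M$ is the number of remaining elements.

The global attractor $\mathcal A$ is the union of the bounded trajectories defined for all real times. It contains every $\omega$-limit set. The *pattern* of a state is the vector $(\mathbf 1\{x_i>1/2\})_{i\le N}$.

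**Theorem 1.** *There is a constant $C$, depending only on $\tau_{\max}/\tau_{\min}$, with the following property. Along any sequence of pairs $(N,\Theta)$ with $\lambda\to\infty$, with probability tending to 1 and simultaneously for all time constants in $[\tau_{\min},\tau_{\max}]$:*

1. *$\min(N,\lambda^3/C)\le M\le C\lambda^3$.*
2. *The largest Hamming distance between two patterns on $\mathcal A$ lies between $\lambda^2/C$ and $C\lambda^2$.*
3. *The number of patterns on $\mathcal A$ lies between $e^{\lambda^2/C}$ and $e^{C\lambda^2}$.*

*All three lower bounds are witnessed by equilibria.*

We write "w.h.p." for "with probability tending to 1". The letters $c,C$ denote positive constants that may change from line to line, and $|\cdot|$ applied to a vector is the Euclidean norm.

We use three standard facts. In the first two, $g$ is uniform on a cube $[-1,1]^T$.

* **(F1)** $\mathbb Ee^{g\cdot v}\le e^{|v|^2/6}$. In particular, $\mathbb P(g\cdot v\ge t)\le e^{-t^2/(2|v|^2)}$ for $t\ge0$.
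* **(F2)** The orthogonal projection of $g$ onto any $d$-dimensional subspace has density at most $C^d$, with $C$ absolute [11]. In particular, $g\cdot v$ has density at most $C/|v|$.
* **(F3)** If $X_i\in[0,b]$ are adapted, then $\mathbb P\big(\sum X_i\ge2\sum\mathbb E[X_i\mid\text{past}]+t\big)\le e^{-t/b}$. This follows from $e^y\le1+2y$ on $[0,1]$.

## 3. Overall Approach

The exponents have a simple heuristic explanation. Near threshold there are about $\lambda$ elements per unit of net input. If two states differ in $d$ outputs, their net inputs differ by about $\sqrt d$, which switches about $\lambda\sqrt d$ outputs. Balancing these numbers, as in the annealed argument of Derrida and Pomeau [12], gives $d\asymp\lambda^2$. If the attractor holds $e^{c\lambda^2}$ such states, then the input to a given element ranges over about $\lambda\sqrt{\lambda^2}=\lambda^2$ units. About $\lambda^3$ elements lie that close to threshold.

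Section 4 reduces the network to $O(\lambda^2)$ undecided elements whose outgoing weights have not been examined. Section 5 proves the upper bounds.

The lower bounds require exact equilibria in a typical network. Section 6 obtains approximate equilibria from a second moment calculation, but only with exponentially small probability. It uses the fact, familiar from binary networks [13], that the joint law of the inputs at two states depends essentially on their distance.

Section 7 raises this probability to nearly 1. A variant of Marton's coupling [14] shows that a typical network has many solutions once a few equations are omitted. We then restore these equations one at a time, as in Talagrand's work on the perceptron [15]. Our equations are much narrower than half-space constraints, so before each step we tilt the measure on solutions to make it subgaussian. Tilts are used to control correlations in [16], and our estimate for one step is a local version of the near-normality of typical projections [17]. Section 8 passes to exact equilibria.

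## 4. Isolating the Undecided Elements

Let $A$ be a sufficiently large absolute constant. We construct a number $n$ with $\lambda^2\le n\le6A^2\lambda^2$, sets $F\subset T\subset\{1,\dots,N\}$, values $m_i\in\{0,1\}$ for $i\notin F$, and offsets

$$a_i=b_i+\sum_{j\notin T}g_{ij}m_j.$$

Write $s_i=2m_i-1$.

If $B\le A\sqrt N$, we take $n=N$ and $F=T=\{1,\dots,N\}$.

Otherwise $\lambda=N/B$ and $B>A^2\lambda$. Let $R_k=2^{-k-1}B$ and $n_k=6\lambda R_k$. Let $\kappa\ge0$ be the first index with $R_\kappa\le A^2\lambda$, and put $n=n_\kappa$. Then $A\sqrt n/4\le R_\kappa\le A\sqrt n$.

Start from $T_0=\{1,\dots,N\}$. At stage $k=0,\dots,\kappa$, compute $a_i^{(k)}=b_i+\sum_{j\notin T_k}g_{ij}m_j$. Assign $m_i=\mathbf 1\{a_i^{(k)}>0\}$ to each $i\in T_k$ with $|a_i^{(k)}|>R_k$, and let $T_{k+1}$ consist of the unassigned elements. Finally, put $T=T_\kappa$ and $F=T_{\kappa+1}$.

The columns of $G$ indexed by $T$ are never examined. Given the construction, their entries remain independent and uniform.

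**Lemma 2.** *Fix $c_0\in(0,1)$. The following hold w.h.p.*

(a) *$|T|\le n$, $\sum_{i\in T}|a_i|\le3An^{3/2}$, and $|a_i|\le A\sqrt n$ on $F$.*

(b) *$\sum_{i\notin F}e^{-s_ia_i/\sqrt n}\le ne^{-A/9}$.*

(c) *At least $2n/A^5$ elements of $F$ have $|a_i|\le\sqrt n/A^3$.*

(d) *At least $\min(N,c_0\lambda n/320)$ elements have $|a_i|\le c_0n$.*

*Proof.* If $B\le A\sqrt N$, then (c) follows from binomial concentration and the rest is immediate. Suppose that $B>A\sqrt N$.

For a fixed set $S$, consider the procedure in which members of $S$ are never assigned. Its assignments are independent of the biases in $S$. On the event $S\subset T_{k+1}$ it agrees with the original procedure through stage $k$. Hence $\mathbb P(S\subset T_{k+1})\le(R_k/B)^{|S|}$, and summing over $S$ gives $\mathbb E2^{|T_{k+1}|}\le e^{\lambda R_k}$. By Markov's inequality, w.h.p. $|T_k|\le n_k$ for all $k$.

Let $d_k$ be the number of elements assigned 1 before stage $k$. Listing their columns in order of assignment, we may write $a_i^{(k)}=Z_i(d_k)$. Here the $Z_i$ are independent random walks with uniform steps and $Z_i(0)=b_i$. Note that $d_\kappa-d_k\le|T_k|$.

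For (a), only the sum needs proof, and only when $\kappa\ge1$. On $T$ we have $|a_i^{(\kappa-1)}|\le2A\sqrt n$. The last increments are conditionally independent with variance at most $2n/3$, so Chebyshev's inequality applies.

For (b), put $q=2^{\kappa-k}$, so that $n_k=qn$, and condition on the walks up to time $d_k$. For elements assigned at stage $k$, the variables

$$Y_i=\max_{0\le d\le qn}\exp\big(-s_i(Z_i(d_k+d)-Z_i(d_k))/\sqrt n\big)$$

are independent. Doob's inequality and (F1) give $\mathbb EY_i^2\le4e^q$. Thus $\sum Y_i\le4qne^q$ except with probability $1/(qn)$. These elements then contribute at most $4qne^{q-qA/4}$ to (b). Summing over $q=1,2,4,\dots$ proves (b).

For (c) and (d), condition instead on which elements are assigned 1 at which stages. This fixes the $d_k$. The walks of the other elements are now independent, each conditioned on never being assigned 1. W.h.p. there are at least $N/5$ of them, since they include all those with $b_i<-B/2$. Also w.h.p. $d_\kappa-d_k\le n_k$ for all $k$. For $0<t\le B/4$, consider the event

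$$Z_i(d_\kappa)\in[-t,0],\qquad |Z_i(d_\kappa)-Z_i(d_k)|\le R_k/2\quad(0\le k\le\kappa).$$

It implies that $i$ is never assigned 1, and that $i\in F$ if $t\le R_\kappa/2$. For an unconditioned walk, the second condition has probability at least $1/2$ by (F1). Given steps satisfying it, the first has probability $t/(2B)$. Therefore w.h.p. at least $\lambda t/40$ elements satisfy the event, provided that $\lambda t\to\infty$.

Taking $t=\sqrt n/A^3$ gives (c). If $B>c_0n/2$, taking $t=c_0n/8$ gives (d). Otherwise $N\le n^{3/2}$, and w.h.p. every $|a_i|$ is at most $B+\sqrt N\log N\le c_0n$. ∎

## 5. Bounding $M$ from Above

If $B\le A\sqrt N$, then $N\le A^2\lambda^2$ and the upper bounds are trivial. We therefore assume that $B>A\sqrt N$.

### 5.1 Choosing a Reference Pattern

For any $m\in\{0,1\}^N$, write $h_i=h_i(m)$ and $s_i=2m_i-1$, and define

$$\Pi(m)=\prod_i\sigma(s_ih_i/\sqrt n),\qquad \|v\|=\sum_i(\lambda+|h_i|)\,|v_i|.$$

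Let $m^*$ take the assigned values outside $T$ and the value 0 on $T$. Then $h(m^*)=a$. By Lemma 2(a,b), w.h.p. $\Pi(m^*)\ge e^{-C_0\lambda^2}$ for an absolute constant $C_0$.

Put $\rho_0=(C_0+1)\lambda$. Call $m$ *good* if, for every $\rho\in\{\rho_0,2\rho_0,4\rho_0,\dots\}$,

$$\sum_ie^{-|h_i|/\rho}\le5\lambda\rho,\tag{5.1}$$

$$z\cdot Gv\le40(\lambda\rho)^{3/2}\quad\text{for all }z,v\in\{0,\pm1\}^N\text{ with }\|z\|,\|v\|\le\lambda\rho^2.\tag{5.2}$$

We claim that $m^*$ is good w.h.p. For fixed $m$, each $h_i$ is symmetric. Thus $2^N\Pi(m)$ is the density of a probability law $\mathbb P_m$, under which the rows $(b_i,g_{i\cdot})$ are independent and each has density at most 2 relative to its original law. Integrating over $b_i$ gives

$$\mathbb E_m\big[e^{-|h_i|/\rho}\chi(g_{i\cdot})\big]\le(2\rho/B)\,\mathbb E\chi(g_{i\cdot})\qquad(\chi\ge0).\tag{5.3}$$

Hence $\mathbb E_m\exp(\sum_ie^{-|h_i|/\rho})\le e^{4\lambda\rho}$, and (5.1) fails with probability at most $e^{-\lambda\rho}$.

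Since $1\le e^{-y}+y$, Equation (5.1) limits the supports in (5.2) to $6\lambda\rho$ elements each. Fix such $z,v$, and let $S$ be the union of their supports. By (5.3) and (F1), the probability that they violate (5.2) is at most

$$e^{2\lambda\rho}(2\rho/B)^{|S|}e^{-22\lambda\rho}.$$

The sum of $(2\rho/B)^{|S|}$ over all pairs is at most $(1+16\rho/B)^N\le e^{16\lambda\rho}$. Summing over $\rho$ and averaging over $m$, we obtain

$$\mathbb E\sum_m\Pi(m)\mathbf 1\{m\text{ is not good}\}\le4e^{-(C_0+1)\lambda^2}.$$

Markov's inequality proves the claim.

### 5.2 Confining the Attractor

Take $m=m^*$. The rest of the argument is deterministic. At each point of $\mathcal A$, let

$$v=x-m,\qquad S=\{i:|u_i-h_i|\ge|h_i|/2\}.$$

Let $\rho$ be the least of the above scales such that $\|v\|$ and $\|\mathbf 1_S\|$ are at most $\lambda\rho^2$ throughout $\mathcal A$. Then $|S|\le6\lambda\rho$.

An extreme point of $\{v\in[-1,1]^N:\|v\|\le\lambda\rho^2\}$ has at most one noninteger coordinate. So (5.2) gives $\sum_{i\in S}|(Gv)_i|\le46(\lambda\rho)^{3/2}$, even when $S$ and $v$ come from different points of $\mathcal A$. On a trajectory in $\mathcal A$,

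$$u_i(t)-h_i=\int_0^\infty\tau_i^{-1}e^{-s/\tau_i}(Gv(t-s))_i\,ds.\tag{5.4}$$

Bounding each kernel by $\tau_{\min}^{-1}e^{-s/\tau_{\max}}$ yields

$$\|\mathbf 1_S\|\le\lambda|S|+2\sum_{i\in S}|u_i-h_i|\le C(\lambda\rho)^{3/2}.$$

The elements outside $S$ contribute only $O(\lambda^3)$ to $\|v\|$. Indeed, if $s_ih_i>0$, then $|v_i|\le e^{-w|h_i|/2}$. For large $\lambda$ this gives $(\lambda+|h_i|)|v_i|\le\lambda e^{-|h_i|/\rho_0}$, and (5.1) applies. If $s_ih_i\le0$, then $\lambda+|h_i|\le-2\sqrt n\log\sigma(s_ih_i/\sqrt n)$, and the bound on $\Pi(m)$ applies.

Both norms are therefore at most $C(\lambda\rho)^{3/2}$. By minimality, either $\rho=\rho_0$ or $\lambda\rho^2/4\le C(\lambda\rho)^{3/2}$. In either case $\rho=O(\lambda)$, so

$$\|x-m\|\le C\lambda^3,\qquad \sum_i|x_i-m_i|\le C\lambda^2\qquad\text{on }\mathcal A.\tag{5.5}$$

By (5.4), $|u_i-h_i|\le C\lambda^2$ on $\mathcal A$. Every element with $|h_i|>2C\lambda^2$ is thus saturated. Equation (5.1) at $\rho\asymp\lambda^2$ shows that only $O(\lambda^3)$ elements remain.

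A pattern $p$ on $\mathcal A$ satisfies $|p_i-m_i|\le2|x_i-m_i|$, which bounds the Hamming diameter. The number of $p$ with $\|p-m\|\le2C\lambda^3$ is at most

$$e^{2C\lambda^3/\rho_0}\prod_i(1+e^{-|h_i|/\rho_0})=e^{O(\lambda^2)}.$$

This proves the upper bounds in Theorem 1.

## 6. Counting Approximate Equilibria

We now regard $T,F,m,a$ as deterministic data on a finite set of elements. A *state* has $x_i=m_i$ outside $F$ and $x_i\in\{0,1\}\cup[\frac14,\frac34]$ on $F$. We identify it with its restriction to $T$, so that

$$h_i(x)=a_i+g_i\cdot x,$$

where the rows $g_i$ are independent and uniform on $[-1,1]^T$. Put $z_i=s_ia_i/\sqrt n$ for $i\notin F$. The data are *admissible* if the following hold.

* **(A1)** $|T|\le n$, and some $j_0\in T\setminus F$ has $m_{j_0}=1$.
* **(A2)** $|a_i|\le2A\sqrt n$ on $F$. At least $n/A^5$ elements of $F$, called *central*, have $|a_i|\le2\sqrt n/A^3$.
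* **(A3)** $\sum_{i\notin F}e^{-z_i}\le ne^{-A/10}$.

Let $L=\log n$, $\delta=e^{-L^8}$ and $\psi=\sigma^{-1}/w$. For a state $x$, let

$$U=U(x)=\{i:0<x_i<1\},\qquad J(x)=(g_{ij})_{i,j\in U}-\operatorname{diag}\psi'(x_i).$$

We call $x$ an *approximate equilibrium* if

$$|h_i(x)-\psi(x_i)|\le\delta\ \ (i\in U),\qquad \sum_{i\notin U}e^{-w(2x_i-1)h_i(x)}\le\delta,\qquad \|J(x)^{-1}\|_{\rm op}\le e^{L^7}.\tag{6.1}$$

An event has *overwhelming probability* if it fails with probability $O(n^{-k})$ for every fixed $k$, uniformly over the data.

**Proposition 3.** *There is an absolute constant $\gamma>0$ such that, for admissible data and with overwhelming probability, there are at least $e^{\gamma n/4}$ approximate equilibria with the following properties. For each, the sum in (6.1) is at most $\delta/2$. Any two take opposite values in $\{0,1\}$ in at least $n/(8A^{12})$ coordinates.*

The proof occupies this section and the next. In it, $K$ denotes a power of $A$ with an absolute exponent, which may change from line to line. We set $\eta=A^{-p_0}$. The exponents in $K$ do not depend on $p_0$, so we can choose first $p_0$, then $A$, and then $n$ sufficiently large. Put

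$$\ell=\eta\sqrt n,\qquad \varepsilon=\eta^{6/5},\qquad r_0=\sqrt n/A^6,\qquad r_1=\eta^{2/3}\sqrt n.$$

### 6.1 Calculating the First Moment

Give a coordinate the *label* $0$, $1$ or $*$ according as it equals 0, equals 1 or lies in $[\frac14,\frac34]$. For $V>0$, let $p_i(0),p_i(*),p_i(1)$ be the probabilities that a normal variable with mean $a_i$ and variance $V$ lies below, inside or above $[-\ell,\ell]$. Draw a random state by choosing independent labels on $F$ with these probabilities, and replacing each $*$ by a uniform point of $[\frac14,\frac34]$.

The function $V\mapsto\mathbb E|x|^2/3$ is continuous and at most $n/3$. At $V=n/(12A^5)$ it is at least $V$, because central elements have $p_i(1)\ge1/4$. We fix $V\in[n/(12A^5),n/3]$ with $\mathbb E|x|^2=3V$. Then $p_i(*)\le K\eta$ on $F$, and $p_i(*)\ge c\eta$ for central $i$. With probability $1-o(1)$, the random state lies in

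$$\mathcal X=\big\{x:\ \big||x|^2-3V\big|\le n^{2/3},\ \ |U(x)|\le\sqrt\eta\,n\big\}.$$

Give each coordinate in $F$ unit masses at 0 and 1, and a unit mass spread uniformly on $[\frac14,\frac34]$. Let $\mu$ be the product measure restricted to $\mathcal X$. For $i\in F$, define

$$f_i(x)=\begin{cases}\mathbf 1\{(2x_i-1)h_i(x)\ge\ell\},&i\notin U,\\ (\ell/\delta)\,\mathbf 1\{|h_i(x)-\psi(x_i)|\le\delta\},&i\in U.\end{cases}$$

Every $x\in\mathcal X$ has at least $2V$ coordinates in $T$ equal to 1. Applying (F2) to those coordinates gives

$$\mathbb E\big[f_i(x)\mid g_{ij},\,j\in U\big]\le1.\tag{6.2}$$

For a set $I\subset F$ of omitted rows, let $J_I(x)$ consist of the rows of $J(x)$ outside $I$. Define

$$\Sigma_I(x)=1+\operatorname{tr}(J_IJ_I^{\mathsf T})^{-1},\qquad \Lambda_I=\int\mathbf 1\{\Sigma_I\le n^6\}\prod_{i\in F\setminus I}f_i\,d\mu.$$

The trace is the sum of the inverse squared distances from each retained row to the span of the others. Thus $\Sigma_I\le\Sigma_\emptyset$, and (6.2) gives

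$$\mathbb E[\Lambda_\emptyset\mid g_i,\ i\notin I]\le\Lambda_I.\tag{6.3}$$

Let $\beta_0$ and $\beta_1$ be Lebesgue measure on $(-\infty,-\ell)$ and $(\ell,\infty)$, and let $\beta_*$ be a mass $2\ell$ at 0. Let $\varphi_i$ be the $\mathcal N(a_i,V)$ density. By the local limit estimate in Appendix A.1,

$$\mathbb Ef_i(x)=q_i(\alpha)+o(1),\qquad q_i(\alpha)=\int\varphi_i\,d\beta_\alpha,$$

where $\alpha$ is the label of $x_i$. These numbers are bounded below independently of $n$. They equal $p_i(\alpha)$ for $\alpha=0,1$, and Taylor expansion gives $q_i(*)=(1+O(K\eta^2))p_i(*)$.

Now fix $x$ and reweight the law of the rows by $\prod_if_i(x)/\mathbb Ef_i(x)$. The rows stay independent. By (6.2), each $(g_{ij})_{j\in U}$ has bounded density relative to its original law. By (F2), each distance occurring in $\Sigma_\emptyset$ is below $n^{-2}$ with probability $O(n^{-2})$. So $\Sigma_\emptyset\le n^6$ with probability $1-o(1)$, and

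$$\mathbb E\Lambda_\emptyset\ge e^{-o(n)}(1-K\eta^2)^{\sqrt\eta\,n}\ge e^{-K\eta^{5/2}n}.\tag{6.4}$$

### 6.2 Calculating the Second Moment

Define

$$Q_I=\iint_{|x-x'|\le r_0}\ \prod_{i\in F\setminus I}f_i(x)f_i(x')\,d\mu\,d\mu.$$

We show that, for a constant $\gamma=\eta/K$ which we then fix,

$$\mathbb E\Lambda_\emptyset^2\le e^{K\eta^{5/2}n},\qquad \mathbb EQ_I\le e^{-3\gamma n}\quad\text{whenever }|I|\le7\varepsilon n.\tag{6.5}$$

Write $r=|x-x'|$. In each range of $r$, we bound $\mathbb Ef_i(x)f_i(x')$ by a function of $(x_i,x_i')$ and integrate over the unrestricted product measure. An omitted row contributes a factor of at most 9.

*Pairs with $r\ge r_1$.* Group these pairs into at most $n+1$ classes by the integer part of $r^2$. Up to $O(n^{2/3})$, the variables $h_i(x)$ and $h_i(x')$ have variance $V$ and covariance $V-r^2/6$. Let $\varphi_{i,r}$ be the corresponding normal density. Since $x\cdot x'\ge0$, its covariance matrix has smallest eigenvalue at least $cr^2$ and determinant at least $cVr^2$. Appendix A.1 gives, uniformly within each class,

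$$\mathbb Ef_i(x)f_i(x')=q_{i,r}(\alpha,\alpha')+o(1),\qquad q_{i,r}(\alpha,\alpha')=\iint\varphi_{i,r}\,d\beta_\alpha\,d\beta_{\alpha'}.$$

The measure $\beta_0+\beta_*+\beta_1$ is Lebesgue measure plus a signed measure $\Delta$ on $[-\ell,\ell]$. The latter has total variation $4\ell$ and annihilates affine functions. Taylor's theorem in each variable gives

$$\Big|\iint\varphi_{i,r}\,d\Delta\,d\Delta\Big|\le\frac{C\ell^6}{\sqrt V\,r^5}\le K\eta^{8/3}.$$

Also $|\int\varphi_i\,d\Delta|=|q_i(*)-p_i(*)|\le K\eta^3$. Hence

$$\sum_{\alpha,\alpha'}q_{i,r}(\alpha,\alpha')\le1+K\eta^{5/2}.\tag{6.6}$$

These pairs therefore contribute at most $e^{K\eta^{5/2}n}$ to $\mathbb E\Lambda_\emptyset^2$.

*Pairs with $r_1\le r\le r_0$.* For central $i$ we have $q_{i,r}(0,1)\ge cr/\sqrt n$. To see this, require the difference of the two normal variables to exceed $r$ and their average, which is independent of it, to lie in $[-r/4,r/4]$.

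At most $r^2$ coordinates have opposite values in $\{0,1\}$. We may therefore attach a factor $1/2$ to each of them, at a total cost of $2^{r^2}$. By (6.6), each class contributes to $\mathbb EQ_I$ at most

$$\exp\big(3|I|+r^2+K\eta^{5/2}n-cr\sqrt n/A^5\big)\le e^{-\eta^{2/3}n/K}.$$

*Pairs with $r<r_1$.* Divide these pairs into $O(L^8)$ dyadic shells $\rho/2<r\le\rho$ with $\rho\le r_1$, ending with a ball $r\le\rho$ with $\rho\le\delta$. Put $\vartheta=\eta^{5/4}n$, and insert the factor

$$e^{\vartheta}\prod_{i\in F}e^{-\vartheta(x_i-x_i')^2/\rho^2}\ge1.$$

A retained row has three kinds of contribution.

* Equal labels in $\{0,1\}$ contribute at most $1-p_i(*)+o(1)$.
* For unequal labels, $\mathbb Ef_i(x)f_i(x')\le1$ and $|x_i-x_i'|\ge1/4$. They contribute at most $6\exp(-\eta^{-1/12}/16)\le\eta^2$.
* For two labels $*$, note that at least $V$ coordinates in $T$ equal 1 in both states. Apply (F2) to the sum of their weights, and then to $g_i\cdot(x-x')$, which does not involve them. This gives $\mathbb Ef_i(x)f_i(x')\le C\ell^2/(\sqrt V\max(r,\delta))$. Integrating the inserted factor contributes at most $C\rho/\sqrt\vartheta$, for a total of at most $K\eta^{11/8}$.

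Each shell thus contributes at most

$$\exp\Big(3|I|+\eta^{5/4}n+K\eta^{11/8}n-\sum_{i\in F\setminus I}p_i(*)\Big)\le e^{-\eta n/K}.$$

This proves (6.5).

### 6.3 Combining the Moments

There are at most $e^{\gamma n/100}$ sets $I\subset F$ with $|I|\le7\varepsilon n$. By (6.5), with overwhelming probability,

$$Q_I\le e^{-\gamma n}\quad\text{for all such }I.\tag{6.7}$$

Let $\mathcal G$ be the event that $\Lambda_I\ge e^{-\gamma n/10}$ for all such $I$. By the Paley–Zygmund inequality, $\Lambda_\emptyset\ge\frac12\mathbb E\Lambda_\emptyset$ with probability at least $e^{-K\eta^{5/2}n}$. By (6.3), the probability that $\Lambda_\emptyset>e^{\gamma n/20}\Lambda_I$ for some such $I$ is at most $e^{-\gamma n/25}$, which is much smaller. Together with (6.4), this gives

$$\mathbb P(\mathcal G)\ge e^{-\varepsilon^2n}.\tag{6.8}$$

## 7. From Rare Networks to Typical Networks

We need two lemmas, which are derived in Appendices A.2 and A.3.

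**Lemma 4.** *Let $\mathcal G$ be an event for the rows $(g_i)_{i\in F}$ that satisfies (6.8). These rows can be coupled with rows $g'\in\mathcal G$ and a set $I\subset F$ so that:*

* *$g_i=g_i'$ for $i\in F\setminus I$;*
* *$|I|\le7\varepsilon n$ with overwhelming probability;*
* *given $(g',I)$, the rows $g_i$ with $i\in I$ are independent, with densities at most $1/\varepsilon$ relative to the uniform law.*

**Lemma 5.** *Fix $D>0$. Let $\pi$ be a probability measure on $[0,1]^T$, with mean $\bar x$, such that*

$$\int e^{z\cdot(x-\bar x)}d\pi\le e^{D|z|^2/2}\ \ \text{for all }z,\qquad \pi^{\otimes2}\{|x-x'|\le r_0\}\le e^{-\gamma n/2}.\tag{7.1}$$

*Let $1\le t\le2L$, and let $H(x)\subset[-t\sqrt n,t\sqrt n]$ be intervals of length at least $\delta$ that depend measurably on $x$. For a uniform row $g$, with overwhelming probability (uniformly in $\pi,t,H$),*

$$\int\frac{\sqrt n}{|H(x)|}\,\mathbf 1\{g\cdot(x-\bar x)\in H(x)\}\,d\pi\ge e^{-Kt^2}.$$

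*The constant $K$ does not depend on $D$ or $\gamma$.*

Apply Lemma 4 and condition on $(g',I)$ with $|I|\le7\varepsilon n$. Start with the measure

$$\nu=\mathbf 1\{\Sigma_I\le n^6\}\prod_{i\in F\setminus I}f_i\cdot\mu.$$

Its mass is at least $e^{-\gamma n/10}$, because $g'\in\mathcal G$. We reveal the rows in $I$ one at a time, followed by the rows outside $F$. At each step we multiply $\nu$ by a factor that imposes the equation of the new row.

### 7.1 Tilting the Measure

Set $D=10/\gamma$ and

$$\Psi(\nu)=\max_y\Big[\log\int e^{y\cdot x}d\nu-\frac D2|y|^2\Big].$$

Initially $\Psi\ge-\gamma n/10$. We stop the process if $\Psi<-\gamma n/5$, or if $\nu^{\otimes2}\{|x-x'|\le r_0\}>e^{-\gamma n}$. Our factors will be at most $f_i$ for $i\in I$ and at most 1 otherwise, so (6.7) excludes the second possibility.

Before stopping, choose a maximizer $y$, and let $\pi$ be the probability measure proportional to $e^{y\cdot x}\nu$. Stationarity gives $\bar x=Dy$. Comparing the value at $y+z$ with the maximum gives the first condition in (7.1). Moreover,

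$$\frac{d\pi}{d\nu}=e^{y\cdot x-D|y|^2/2-\Psi}\le e^{n/(2D)+\gamma n/5}=e^{\gamma n/4},$$

which gives the second. Finally, for any $f\ge0$,

$$\Psi(f\nu)\ge\Psi(\nu)+\log\int f\,d\pi.\tag{7.2}$$

We call $-\log\int f\,d\pi$ the *cost* of a step. It suffices to bound the accumulated cost by $\gamma n/10$.

### 7.2 Calculating the Cost of a Row

For $i\notin F$, define

$$\ell_i=\max(\ell,s_ia_i/2),\qquad f_i(x)=\mathbf 1\{s_ih_i(x)\ge\ell_i\}.$$

For any new row, write $h_i(x)=a_i+\xi+g_i\cdot(x-\bar x)$, where $\xi=g_i\cdot\bar x$. Put

$$t=1+\frac{|\xi|}{\sqrt n}+\begin{cases}2A,&i\in F,\\ \max(-z_i,0),&i\notin F.\end{cases}$$

By (F1), $|\xi|\le L\sqrt n/2$ with overwhelming probability. In that case (A3) gives $t\le2L$.

For each fixed value of $\xi$, there are intervals $H(x)\subset[-t\sqrt n,t\sqrt n]$ with

$$f_i(x)\ge\frac{\ell}{|H(x)|}\mathbf 1\{g_i\cdot(x-\bar x)\in H(x)\}.$$

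For $i\in U(x)$, use the prescribed interval of length $2\delta$. Otherwise use an interval of length $\ell$ in the permitted half-line, as near to the origin as possible.

Although $\xi$ depends on $g_i$, we can still apply Lemma 5. Since $x_{j_0}=1$ in every state, $g_i\cdot(x-\bar x)$ does not involve $g_{ij_0}$. Given the other entries, $\xi$ has density at most $1/2$. We may therefore integrate the failure probability in Lemma 5 over $|\xi|\le L\sqrt n/2$. With overwhelming probability,

$$\int f_i\,d\pi\ge\eta e^{-Kt^2}.\tag{7.3}$$

This remains true for a row of density at most $1/\varepsilon$.

*Rows in $I$.* We must also keep the Jacobian invertible. Let $I'\ni i$ be the set of rows of $I$ still omitted. For $i\in U(x)$, put $d=|U(x)\cap I'|$. We multiply $\nu$ by $f_i$, and discard those $x$ with $i\in U(x)$ that violate

$$\Sigma_{I'\setminus\{i\}}(x)\le e^{L^5/d}\,\Sigma_{I'}(x).\tag{7.4}$$

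Appendix A.4 shows that a uniform row violates (7.4) with probability at most $2e^{-L^3}$. The violation depends only on $(g_{ij})_{j\in U}$. By (6.2) and Markov's inequality, the discarded part of $\int f_i\,d\pi$ is at most $e^{-L^3/2}$ with overwhelming probability. By (7.3), the cost is then at most

$$X_i=\log(2/\eta)+K\min(t^2,4L^2).$$

The density bound and (F1) give $\mathbb Ee^{\xi^2/(4n)}\le2/\varepsilon$. By Jensen's inequality, $\mathbb E[X_i\mid\text{past}]\le K\log(1/\eta)$. These conditional means sum to at most $K\varepsilon n\log(1/\eta)\le\gamma n/100$.

*Rows outside $F$.* We multiply $\nu$ by $f_i$. Let $Y_i=\int(1-f_i)\,d\pi$. For $z_i\ge2$, (F1) gives $\mathbb EY_i\le e^{-z_i^2/8}$. Hence $\mathbb EY_i\le\min(1,Ce^{-2z_i})$ for all $z_i$. If $Y_i\le1/2$, or if (7.3) holds with $t\le 2L$, the cost is at most

$$X_i=2Y_i+\mathbf 1\{Y_i>1/2\}\big(\log(1/\eta)+K\min(t^2,4L^2)\big).$$

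The Cauchy–Schwarz inequality gives $\mathbb E[X_i\mid\text{past}]\le K\log(1/\eta)e^{-z_i}$. By (A3), these means sum to at most $K\log(1/\eta)e^{-A/10}n$. This is at most $\gamma n/100$, because $\gamma$ is a fixed negative power of $A$.

The number of rows outside $F$ need not be polynomial in $n$, but the exceptional events can still be summed. For any fixed $k$, at most $n^{k+1}$ rows have $z_i\le kL$. For the others, $\sum\mathbb P(Y_i>1/2)\le Cn^{1-k}$.

### 7.3 Completing the Proof of Proposition 3

All the $X_i$ lie in $[0,L^3]$. By (F3), their sum is at most $\gamma n/10$ with overwhelming probability. Thus the process does not stop, and the final measure $\pi$ satisfies (7.1).

Every surviving state satisfies the first condition in (6.1). The values of $d$ in (7.4) are distinct along the process, so $\log\Sigma_\emptyset\le6L+L^5(1+L)$. This gives the third condition. For the second, note that $e^{-w\ell_i}\le e^{-w\ell/2}e^{-z_i}$ for large $n$. The sum in (6.1) is therefore at most $2ne^{-w\ell/2}\le\delta/2$.

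By (7.1), every ball of radius $r_0/2$ has $\pi$-mass at most $e^{-\gamma n/4}$. A maximal $r_0/2$-separated set of surviving states thus has at least $e^{\gamma n/4}$ members. Any two take opposite values in $\{0,1\}$ in at least $r_0^2/4-2\sqrt\eta\,n\ge r_0^2/8$ coordinates. ∎

## 8. Bounding $M$ from Below

### 8.1 Obtaining Exact Equilibria

Let $x$ satisfy (6.1) for the whole network, with $|U|\le n$. Consider the compact convex set of $x'\in[0,1]^N$ with

$$|x'_U-x_U|\le\delta^{2/3},\qquad \sum_{i\notin U}|x_i'-x_i|\le2\delta.$$

On it, define a continuous map by

$$x_i'\mapsto\sigma(wh_i(x'))\quad(i\notin U),\qquad x'_U\mapsto x'_U-J(x)^{-1}\big(h_U(x')-\psi(x'_U)\big).$$

Every $h_i$ changes by $o(1)$ on this set. By (6.1), the image satisfies the required bound outside $U$. Taylor's theorem places the image on $U$ within $e^{L^7}(3\delta\sqrt n+O(\delta^{4/3}))\le\delta^{2/3}$ of $x_U$.

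Brouwer's theorem gives a fixed point. It satisfies $x'=\sigma(wh(x'))$, so $u=h(x')$ is an equilibrium of (2.1) for all time constants.

Now condition on data satisfying Lemma 2. Remove one element $j_0$ from $F$, leave it in $T$, and set $m_{j_0}=1$. The resulting data are admissible. Proposition 3 and the preceding argument prove the lower bounds in parts 2 and 3 of Theorem 1.

### 8.2 Switching a Given Element

Fix an element $i$ and a value $\alpha\in\{0,1\}$, and choose $j_0\ne i$. Condition also on column $i$ of $G$. Delete element $i$, absorbing the output $x_i=\alpha$ into the offsets. Each offset changes by at most 1, so the remaining data are admissible. Proposition 3 gives a family $\mathcal E$ of approximate equilibria of the other elements. This family is independent of the row $g=(g_{ij})_{j\in T\setminus\{i\}}$.

Sudakov's inequality [18] states that, for a standard normal vector $\Gamma$ and an $r$-separated set $\mathcal E$,

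$$\mathbb E\max_{x\in\mathcal E}\Gamma\cdot x\ge cr\sqrt{\log|\mathcal E|}.$$

For our family, the right side is at least $c_1n$ with $c_1>0$ absolute. Choose $t_0$ so that $\mathbb E|\Gamma_1|\mathbf 1\{|\Gamma_1|>t_0\}\le c_1/2$, and let $\Gamma'$ be obtained by setting the entries larger than $t_0$ in absolute value to zero. Then $\mathbb E\max\Gamma'\cdot x\ge c_1n/2$.

For independent uniform signs $e_j$, the function $(c_j)\mapsto\mathbb E\max_x\sum_je_jc_jx_j$ is convex and even in each variable. Since $|\Gamma'_j|\le t_0$ and $\mathbb E|g_j|=1/2$, it follows that

$$\mathbb E\max\Gamma'\cdot x\le t_0\,\mathbb E\max e\cdot x\le2t_0\,\mathbb E\max g\cdot x.$$

By symmetry and the bounded differences inequality, there is an absolute constant $c_0\in(0,1)$ such that, with overwhelming probability, some $x\in\mathcal E$ has $(2\alpha-1)g\cdot x\ge3c_0n$.

If $|a_i|\le c_0n$, this state satisfies $(2\alpha-1)h_i(x)\ge c_0n$. Element $i$ then adds at most $e^{-wc_0n}\le\delta/2$ to the sum in (6.1). Section 8.1 gives an exact equilibrium at which $x_i$ is within $2\delta$ of $\alpha$.

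By Lemma 2(d), we can select $\min(N,\lceil c_0\lambda n/320\rceil)\le n^2$ such elements. Take a union bound over them and over both values of $\alpha$. Each selected element is then ON at one equilibrium and OFF at another, so it is not saturated. Since $n\ge\lambda^2$, this completes the proof of Theorem 1. ∎

## 9. The Dependence of $M$ on the Sampling Ranges

The criterion of [1] declares every element ACTIVE when, for all $i$,

$$\tilde I_L(w_{ii})-\sum_{j\ne i}\max(w_{ij},0)\ \le\ \theta_i\ \le\ \tilde I_R(w_{ii})+\sum_{j\ne i}\max(-w_{ij},0).$$

The saturation boundaries $\tilde I_L$ and $\tilde I_R$ are bounded on $[-w,w]$. By Hoeffding's inequality, w.h.p. all the sums equal $(1+o(1))Nw/4$. So as $N\to\infty$ with $\Theta\le Nw/5$, the criterion reports dimensionality $N$ w.h.p.

Theorem 1 divides this single regime into several. With $\Theta=wN^\beta$, we have w.h.p.:

| Bias exponent | ACTIVE elements in [1] | $M$ | Logarithm of the number of patterns |
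|---|---|---|---|
| $\beta\le1/2$ | $N$ | $N$ | $\asymp N$ |
| $1/2<\beta<2/3$ | $N$ | $N$ | $\asymp N^{2-2\beta}$ |
| $2/3\le\beta<1$ | $N$ | $\asymp N^{3-3\beta}$ | $\asymp N^{2-2\beta}$ |

The first row includes fixed sampling ranges. There the conclusion of [1], that saturation disappears in large networks, holds for the dynamics itself. In the second row every element can switch, although any two patterns on the attractor agree on all but a vanishing fraction of the elements. For $\beta>2/3$, almost every element is saturated and the criterion detects none of them.

The discrepancy is greatest when $\Theta$ is proportional to $N$. Lemma 2(a,b) and Section 5 use only $N/B\le\lambda$, $B>A^2\lambda$ and $\lambda\to\infty$. We may therefore run them with an arbitrarily slowly growing $\lambda$. It follows that at $\Theta=Nw/5$ the effective dimensionality is bounded in probability, while the criterion still reports $N$.

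## 10. Conclusions

For uniformly sampled, fully connected logistic networks with symmetric ranges, the tradeoff between weight range and bias range observed in [1] is governed by $\lambda=\min(Nw/\Theta,\sqrt N)$. When $\lambda$ is large, the attractor has Hamming diameter and pattern entropy of order $\lambda^2$, and the number of elements that escape saturation has order $\min(N,\lambda^3)$. When $\Theta/w$ is large, the network size needed to free every element has order $(\Theta/w)^{3/2}$.

Several questions remain. Our constants are far from optimal, and we have not shown that $M/\lambda^3$ converges. We also make no claim that the equilibria in the lower bound are stable. They determine what can happen from some initial state, as the definition of $M$ requires, but fewer elements might switch along a typical trajectory. Finally, it would be useful to learn how the exponents change when the weights have nonzero mean or the architecture is sparse.

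## Appendix

### A.1 Derivation of the Local Limit Estimates

Fix $p$. Let $v^1,\dots,v^p\in[-1,1]^T$, with $|T|\le n$, have a Gram matrix whose eigenvalues are at least $cn$. For $S\subset\{1,\dots,p\}$, let $P_S$ be the density of $(g\cdot v^a)_{a\in S}$, with $P_\emptyset=1$. Let $\varphi_S$ be the centered normal density with the same covariance. We first show that

$$\sup|P_S-\varphi_S|=O(n^{-(|S|+1)/2}).\tag{A.1}$$

Suppose also that $|v^a\cdot v^b|\le n^{0.51}$ for $a\ne b$, and that $|t_a|\le2L\sqrt n$. We show that then $P_a(t_a)=(1+o(1))\varphi_a(t_a)$ and

$$\Big|\sum_S(-1)^{p-|S|}P_S(t_S)\prod_{a\notin S}P_a(t_a)\Big|=O(n^{-p/5})\prod_a\varphi_a(t_a).\tag{A.2}$$

The Laplace transform of $P_S$ is

$$\Phi_S(z)=\prod_j\frac{\sinh u_j}{u_j},\qquad u_j=\sum_{a\in S}z_av_j^a.$$

We invert it along $z=s+\mathrm i\zeta$. For (A.1), take $s=0$. For the other claims, take $s_a=3t_a/|v^a|^2=O(L/\sqrt n)$. The real inequalities $\sinh^2y\le y^2e^{y^2/3}$ and $\sin^2y\le y^2/(1+y^2/3)$ imply

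$$\Big|\frac{\sinh u}u\Big|^2\le\frac{e^{(\operatorname{Re}u)^2}}{1+(\operatorname{Im}u)^2/3}.$$

Now $\sum_j(\operatorname{Im}u_j)^2\ge cn|\zeta|^2$, and each term is at most $p|\zeta|^2$. Concavity of the logarithm gives

$$|\Phi_S(z)|\le e^{O(L^2)}(1+|\zeta|^2/3)^{-c'n}.$$

All the inversion integrals may thus be restricted to $|\zeta_a|\le n^{-0.49}$, with error $O(e^{-c''n^{0.02}})$. This is negligible even compared with $\prod_a\varphi_a(t_a)\ge e^{-O(L^2)}$.

In the remaining region, $\log(\sinh u/u)=u^2/6+O(u^4)$. So $\Phi_S$ equals the normal transform times $1+O(n^{-0.96})$, which proves (A.1). For one variable, the integrand is

$$(1+o(1))\exp\Big(-\frac{3t_a^2}{2|v^a|^2}-\frac{\zeta_a^2|v^a|^2}6\Big).$$

Its integral, and the integral of its modulus, both equal $(2\pi+o(1))\varphi_a(t_a)$.

For (A.2), write $\log\Phi_S=\sum_{\emptyset\ne E\subset S}c_E$, where $c_E$ collects the monomials involving exactly the variables in $E$. For $|E|=2$ we have $c_E=O(n^{-0.47})$. For $|E|\ge3$ we have $c_E=O(n^{1-0.49\max(4,|E|)})$. Thus $c_E=O(n^{-|E|/5})$ whenever $|E|\ge2$. Inclusion–exclusion gives

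$$\sum_S(-1)^{p-|S|}\Phi_S\prod_{a\notin S}\Phi_a=\Big(\prod_a\Phi_a\Big)\sum_{\mathcal C}\prod_{E\in\mathcal C}(e^{c_E}-1).$$

Here $\mathcal C$ runs over families of sets of size at least 2 that cover $\{1,\dots,p\}$. The last sum is $O(n^{-p/5})$, and integrating proves (A.2).

In Section 6, Equation (A.1) is integrated only over values within $L^5\sqrt n$ of the means. By (F1), the remaining values have probability $O(e^{-L^{10}/2})$. This is negligible even after multiplication by $(\ell/\delta)^2$.

### A.2 Derivation of Lemma 4

Draw $g'$ from $\mathbb P(\cdot\mid\mathcal G)$. Let $q_i$ be the conditional density of $g_i'$ given the preceding rows, relative to the uniform law. Put

$$k_i=(1-\varepsilon)\min(1,q_i),\qquad \varepsilon_i=1-\int k_i\ge\varepsilon.$$

Given $g'$, treat the rows independently. Set $g_i=g_i'$ with probability $k_i(g_i')/q_i(g_i')$. Otherwise put $i$ in $I$ and draw $g_i$ with density $(1-k_i)/\varepsilon_i\le1/\varepsilon$.

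Given all variables with earlier indices, $g_i$ has density $k_i+(1-k_i)=1$, and $i\in I$ with probability $\varepsilon_i$. So the rows $g_i$ have the correct joint law, and it remains to bound $|I|$.

Let $\chi_i=1-\int\sqrt{q_i}$. The usual comparison of total variation and Hellinger distance gives $\varepsilon_i\le\varepsilon+\sqrt{2\chi_i}$. The product $\prod_iq_i(g_i')^{-1/2}(1-\chi_i)^{-1}$ has mean 1, and $\prod_iq_i(g_i')=1/\mathbb P(\mathcal G)$. Hence

$$\mathbb Ee^{\sum\chi_i}\le\mathbb P(\mathcal G)^{-1/2}\le e^{\varepsilon^2n/2}.$$

With overwhelming probability $\sum\chi_i\le2\varepsilon^2n$, and then $\sum\varepsilon_i\le3\varepsilon n$. Now (F3) gives $|I|\le7\varepsilon n$ with overwhelming probability. ∎

### A.3 Derivation of Lemma 5

Write $v=x-\bar x$, and call $v$ *short* if $|v|<r_0/2$. By (7.1), short vectors have mass at most $e^{-\gamma n/4}$. For other $v$, Appendix A.1 gives

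$$\mathbb P(g\cdot v\in H(x))\ge|H(x)|\,n^{-1/2}e^{-Kt^2}.\tag{A.3}$$

Define $R(x)=1$ for short $v$. Otherwise let

$$R(x)=\frac{\mathbf 1\{g\cdot v\in H(x)\}}{\mathbb P(g\cdot v\in H(x))}.$$

Then $0\le R\le e^{2L^8}$. For any fixed even $p$,

$$\mathbb E\Big(\int(R-1)\,d\pi\Big)^p=\int\mathbb E\prod_{a=1}^p(R(x^a)-1)\,d\pi^{\otimes p}.$$

Tuples containing a short vector contribute zero. By (7.1) and $|v|\le\sqrt n$, tuples with $|v^a\cdot v^b|>n^{0.51}$ for some $a\ne b$ have mass at most $p^2e^{-n^{0.02}/(2D)}$. Their contribution is negligible. For each remaining tuple, integrating (A.2) over $\prod_aH(x^a)$ bounds the expectation by $O(n^{-p/5})$.

Since $p$ is arbitrary, $\int R\,d\pi\ge3/4$ with overwhelming probability. Discarding the short vectors and using (A.3) proves the lemma. ∎

### A.4 Derivation of the Bound for Equation (7.4)

Write $J'=J_{I'}(x)$ and $\Sigma=\Sigma_{I'}(x)<\infty$. Let $v\in\mathbb R^U$ be the new row of $J(x)$. It is a uniform vector plus a deterministic vector of bounded length. Let $P$ be the projection onto the orthogonal complement of the rows of $J'$, which has dimension $d$. Block inversion gives

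$$\Sigma_{I'\setminus\{i\}}=\Sigma+\frac{1+|(J'J'^{\mathsf T})^{-1}J'v|^2}{|Pv|^2}.$$

The squared lengths of the rows of $(J'J'^{\mathsf T})^{-1}J'$ sum to $\Sigma-1$. Applying (F1) to each row shows that the numerator is at most $2L^4\Sigma$, except with probability at most $2ne^{-L^4/8}\le e^{-L^3}$.

By (F2) and the volume of a $d$-dimensional ball, $|Pv|^2\ge c\,d\,e^{-2L^3/d}$ except with probability $e^{-L^3}$. Outside these two events,

$$\frac{\Sigma_{I'\setminus\{i\}}}{\Sigma}\le1+\frac{2L^4}{cd}e^{2L^3/d}\le e^{L^5/d}.\qquad∎$$
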